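# A Smoothness Threshold for the Maximum Sample Size of Optimal Bernoulli Interval Estimation with Beta-Like Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yaacoub, Moustakides and Mei found the sequential scheme that minimizes the average number of Bernoulli trials needed for an interval of half-width $h$ with prescribed prior-averaged coverage. For symmetric Beta priors they bounded its sample size from above and below. We determine how far these bounds can be improved when the coverage is fixed and $h\to0$, for every fixed prior density within constant factors of a Beta density. The average sample size is then of order $h^{-2}$, while the known bound on the maximum is of order $h^{-2}\log(1/h)$. We prove that the logarithm can be removed if and only if the ratio of the prior to the Beta density is Hölder continuous of order $1/2$, with a constant that may grow exponentially near the end points. For every prior in the class, we express the upper limit of the coefficient of $h^{-2}\log(1/h)$ through local Hölder exponents. A histogram prior with two bins attains the largest value, $1/2$. We also obtain the exact asymptotic maximum when the ratio is slightly smoother than the threshold, and show that the minimum sample size is asymptotic to $\log(1/h)/(2h)$ throughout the class.

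## I. Introduction

The number of trials needed to estimate a binomial proportion $\theta$ within $\pm h$ depends on $\theta$, which makes sequential sampling attractive. Chow and Robbins [2] gave the basic asymptotic theory as $h\to0$. Asparouhov [3] obtained an asymptotic lower bound on the average sample size, along with procedures that attain it. Schemes with guaranteed coverage appear in [4], [5], and asymptotically optimal Bayes interval procedures in [6].

Yaacoub, Moustakides and Mei [1] solved the problem exactly when both sample size and coverage are averaged over a prior. Their solution is a Bayes rule for a suitable cost $c$ per sample. Their main structural result concerns its smallest and largest possible sample sizes, $t_{\rm lo}$ and $t_{\rm up}$. For the ${\rm Beta}(a,a)$ prior and fixed $h$, both are of order $|\log c|$ as $c\to0$, and

$$
t_{\rm up}\le\Big\lceil\max\Big\{0,\frac{|\log c|+\log2}{2h^2}-2a-1\Big\}\Big\rceil. \tag{1}
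$$

An experimenter who uses the scheme must be prepared to run $t_{\rm up}$ trials.

We study these quantities when the coverage is fixed, say at 95%, and $h\to0$. Then $c\asymp h^2$, and the average sample size is of order $h^{-2}$. The right side of (1) is asymptotic to $h^{-2}\log(1/h)$, and the explicit lower estimate of $t_{\rm lo}$ in [1] becomes zero. A fixed sample of order $h^{-2}$ already delivers the coverage, so one might expect the logarithm to be an artifact of the proof. Whether it is depends on the smoothness of the prior.

For priors $w(\theta)\,{\rm Beta}(\theta,p,q)$, with $w$ bounded away from zero and infinity, we prove the following.

1. The bound $t_{\rm up}=O(h^{-2})$ holds exactly when $w$ satisfies a weighted Hölder condition of order $1/2$ (Theorem 1).
2. The upper limit of $h^2t_{\rm up}/\log(1/h)$ is an explicit function of the local Hölder exponents of $w$. It takes every value in $[0,1/2]$ and no other (Theorem 2).
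3. If $w$ has modulus of continuity $o(\sqrt d)$ and $c/h^2$ converges, then $h^2t_{\rm up}$ has an explicit limit (Theorem 3).
4. Without any smoothness assumption, $t_{\rm lo}\sim\log(1/h)/(2h)$ (Theorem 4).

The exponent $1/2$ has a simple explanation. After about $h^{-2}$ trials, one more observation moves the posterior mean by about $h^2$. If the prior changes by $d^s$ over a distance $d$, the best mid-point jumps over an interval of length about $h^{1/(1-s)}$. For $s<1/2$ this is much longer than $h^2$. Near such a jump the scheme is in effect testing one interval against another, and further samples remain worth their cost for longer.

Apart from [1], the closest work is that of Ray [7], who bounded the maximum sample size of Bayes procedures, and Cabilio [8], who proved boundedness for Bernoulli point estimation. Our upper bounds on $t_{\rm up}$ use the one-step truncation criterion from this literature. For the lower bounds we construct a sample path along which the optimum rule never stops early. We know of no earlier result relating the maximum sample size to the Hölder regularity of the prior.

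Section II sets up the problem and Section III states the results. Section IV compares them with [1], and Section V concludes. Proofs are in the Appendix.

## II. Framework

Given $\theta$, let $X_1,X_2,\ldots$ be i.i.d. Bernoulli($\theta$), and let $S_t=X_1+\cdots+X_t$. Throughout, the prior density has the form

$$
\pi(\theta)\propto w(\theta)\,\theta^{p-1}(1-\theta)^{q-1},\qquad 1\le w\le B, \tag{2}
$$

where $p,q>0$ and $w$ is measurable. The prior does not depend on $h$. We write $\ell=\log(1/h)$ and denote the standard normal density by $\phi$.

A *state* is a pair $(t,k)$, standing for $S_t=k$. We attach to it the numbers

$$
n=t+p+q,\qquad x=\frac{k+p}{n},\qquad v=x(1-x),\qquad z=h\sqrt{n/v}. \tag{3}
$$

Let $\beta$ be the Beta density with parameters $nx$ and $n(1-x)$. The posterior density is $\rho=w\beta/\int w\beta$, so that $\beta/B\le\rho\le B\beta$. We write $\rho(U)$ for the posterior probability of a set $U$.

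For $m\in[h,1-h]$ let $I_m=[m-h,m+h]$. An *optimum mid-point* is any maximizer of $\rho(I_m)$. The cost of stopping is $\mathcal C_t(k)=1-\max_m\rho(I_m)$.

### A. The Unconstrained Problem

A *Bayes rule* is a stopping time, possibly randomized, that attains

$$
\inf_T\mathsf E[cT+\mathcal C_T(S_T)]. \tag{4}
$$

By (17) and (18) below, $\mathcal C_t(k)\le2Be^{-2nh^2}$. This is less than $c$ for large $t$, so (4) is solved by a finite backward recursion, as in [1]. We let $t_{\rm lo}$ and $t_{\rm up}$ be the smallest and largest values that a Bayes rule takes with positive probability. Our results hold however ties are broken.

Call a state a *sampling state* if continuing optimally is strictly cheaper than stopping, and a *stopping state* if it is strictly more expensive. The gain from one more sample is

$$
\Delta=\mathcal C_t(k)-\mathsf E[\mathcal C_{t+1}(S_{t+1})\mid S_t=k]\ge0. \tag{5}
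$$

A state with $\Delta>c$ is a sampling state. If $\Delta<c$ at every state with $t\ge N$, backward induction shows that all these states are stopping states, and so $t_{\rm up}\le N$ (cf. [7]).

### B. The Constrained Problem

The problem of [1] is

$$
\inf_{T,\hat\theta_T}\mathsf E[T]\quad\text{subject to}\quad\mathsf P(|\hat\theta_T-\theta|>h)\le\alpha. \tag{6}
$$

By [1, Theorem 1], for small $h$ it is solved by a Bayes rule whose non-coverage probability is exactly $\alpha$. Our first lemma gives the size of the corresponding cost.

**Lemma 1.** *Fix $\alpha\in(0,1)$ and a prior (2). If a Bayes rule $T$ for the cost $c=c(h)$ has non-coverage probability $\alpha$, then $c\asymp h^2$ and $\mathsf E[T]\asymp h^{-2}$ as $h\to0$.*

From now on we consider any family of Bayes rules, indexed by $h$, whose costs satisfy

$$
\kappa_1h^2\le c\le\kappa_2h^2 \tag{7}
$$

for fixed $\kappa_1,\kappa_2>0$. By Lemma 1, this covers (6) at every fixed level. All statements are for sufficiently small $h$. Implied constants never depend on $h$ or on the state, and $o(1)$ terms are uniform over the states under discussion.

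## III. Extreme Sample Sizes of the Optimum Solution

### A. The Value of Further Samples

Sampling always continues while the posterior is much wider than the interval.

**Lemma 2.** *There is $z_0\in(0,1]$ such that every state with $z\le2z_0$ is a sampling state.*

Fix such a $z_0$; any smaller positive value also works. Call a state *regular* if $v\ge h^{1/4}$ and $z_0\le z\le\sqrt{5\ell}$. The next lemma shows that smoothness of the prior limits the gain.

**Lemma 3.** *i) A state with $nh^2\ge z_0^2/4$ and $\Delta\ge c$ is regular.*

*ii) At a regular state, suppose that $|w(y)-w(y')|\le H|y-y'|^s$ on $[x-\sqrt h,x+\sqrt h]$, where $H\ge1$ and $0\le s\le1/2$. Let $m_0$ and $m_1$ be optimum mid-points at $(t+1,k)$ and $(t+1,k+1)$. Then*

$$
\Delta\le Cz\phi(z)\,|m_1-m_0|,\qquad |m_1-m_0|\le C\Big(\frac1n+(Hh)^{1/(1-s)}\Big), \tag{8}
$$

*where $C$ does not depend on $H$ or $s$.*

For the lower bounds we measure roughness by the difference of adjacent averages,

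$$
u_d(y)=\frac1d\int_y^{y+d}w-\frac1d\int_{y-d}^yw. \tag{9}
$$

This function is continuous in $y$, and $|u_d|\le B$. Large values of $u_d$ rule out certain mid-points.

**Lemma 4.** *There is a constant $M\ge1$ with the following property. If $m$ is an optimum mid-point at a regular state and $0<d\le h/z^2$, then for some $\xi\in[1/M,M]$,*

$$
u_d(m+h)-\xi\,u_d(m-h)\le Mz^2d/h. \tag{10}
$$

If a whole interval of mid-points is ruled out, the scheme can be forced to sample for a long time.

**Lemma 5.** *Along a sequence $h\to0$, let $m_*\in(0,1)$, $r>0$ and $Z\ge1$ depend on $h$. Put $v_*=m_*(1-m_*)$ and assume that*

$$
v_*\ge1/\ell,\qquad rZ^2/h\to0,\qquad v_*^2\,r\,\phi(Z)/h^2\to\infty. \tag{11}
$$

*If no regular state with $z\le Z$ has an optimum mid-point in $[m_*-r,m_*+r]$, then $t_{\rm up}\ge(1-o(1))v_*Z^2/h^2$.*

The last lemma shows that roughness beyond order $1/2$ always produces such intervals, even when $w$ is irregular everywhere.

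**Lemma 6.** *Let $[y_j-d_j,y_j+d_j]\subset[0,1]$ and $v_j=y_j(1-y_j)$. Suppose that $v_j\log\big(|u_{d_j}(y_j)|/\sqrt{d_j}\big)\to\infty$. For each $\eta\in(0,1/4)$ there are $\delta_j\in(0,d_j]$, $b_j\ge|u_{d_j}(y_j)|$ and $h_j\to0$ such that, for large $j$ and $h=h_j$,*

$$
h_j\ge\delta_j/b_j,\qquad h_j^2\,t_{\rm up}\ge(4-9\eta)\,v_j\log\big(b_j/\sqrt{\delta_j}\big).
$$

### B. The Maximum Sample Size

We can now identify the priors for which the logarithm in (1) can be removed.

**Theorem 1.** *Assume (2) and (7). Then $t_{\rm up}=O(h^{-2})$ as $h\to0$ if and only if, after changing $w$ on a null set, there is $K>0$ such that*

$$
|w(y)-w(y')|\le e^{K/\varepsilon}|y-y'|^{1/2}\quad\text{for all }\varepsilon\in(0,\tfrac12)\text{ and }y,y'\in[\varepsilon,1-\varepsilon]. \tag{12}
$$

*In particular, for the solution of (6) at a fixed level, $t_{\rm up}/\mathsf E[T]$ stays bounded if and only if (12) holds.*

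For $y\in(0,1)$, let $s(y)$ be the supremum of those $s\in[0,1/2]$ for which $w$ agrees almost everywhere with an $s$-Hölder function on some neighborhood of $y$. The value $s=0$ is always allowed, since $w$ is bounded.

**Theorem 2.** *Assume (2) and (7). Then*

$$
\limsup_{h\to0}\frac{h^2\,t_{\rm up}}{\log(1/h)}=\sup_{0<y<1}2y(1-y)\,\frac{1-2s(y)}{1-s(y)}. \tag{13}
$$

*If $w=1$ on $[0,\frac12]$ and $w(\theta)=1+(\theta-\frac12)^s$ on $(\frac12,1]$, where $0\le s<\frac12$, then the limit exists:*

$$
t_{\rm up}\sim\frac{1-2s}{2(1-s)}\cdot\frac{\log(1/h)}{h^2}. \tag{14}
$$

**Remark 1.** The right side of (13) is at most $1/2$. This value is attained when $p=q=1$ and $s=0$ in (14), that is, by a histogram prior with two bins. Over the class (2), the bound $h^{-2}\log(1/h)$ can therefore be improved by a factor of two and no more.

**Remark 2.** These theorems concern the exact optimum. Truncating it at $N\ge Ah^{-2}$ raises the non-coverage probability by at most $\mathsf E[\mathcal C_N]\le2e^{-2A}$, by Hoeffding's inequality. The long runs can thus be avoided at a small loss of coverage.

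For slightly smoother priors, including all Beta priors, we can find the constant in Theorem 1. For $a>0$, let $\zeta(a)$ be the unique positive root of $\phi(\zeta)/\zeta=a$.

**Theorem 3.** *Assume (2), and suppose that $\sup_{|y-y'|\le d}|w(y)-w(y')|=o(\sqrt d)$ as $d\to0$. If $c/h^2\to\kappa\in(0,\infty)$, then*

$$
c\,t_{\rm up}\to z_*\phi(z_*),\qquad z_*=\max\{1,\zeta(\kappa/4)\}. \tag{15}
$$

### C. The Minimum Sample Size

To first order, the earliest stopping time does not depend on the prior.

**Theorem 4.** *Assume (2) and (7). Then, as $h\to0$,*

$$
t_{\rm lo}\sim\frac{\log(h/c)}{2h}\sim\frac{\log(1/h)}{2h}.
$$

## IV. Comparisons

Table I uses the example in [1, Fig. 1], which has a uniform prior, $h=0.05$ and $c=10^{-4}$. Here $\kappa=0.04$ and $z_*\approx2.375$.

**Table I.** Limits of the optimum stopping time.

| | Computed in [1] | Explicit bound in [1] | Asymptotic formula |
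|---|---|---|---|
| $t_{\rm up}$ | 561 | at most 1978 | $z_*\phi(z_*)/c\approx564$ |
| $t_{\rm lo}$ | 59 | at least 0 | $\log(h/c)/(2h)\approx62$ |

Our formulas are first-order approximations and are not bounds at a given $h$. For instance, the second form in Theorem 4 gives only about 30 here, because $\kappa$ is small.

## V. Conclusions

For priors within constant factors of a Beta density, and at fixed coverage, the average sample size of the optimum scheme has order $h^{-2}$ and the minimum has order $h^{-1}\log(1/h)$. The maximum depends on the fine structure of the prior. It is comparable to the average exactly under the Hölder condition (12), and a single jump in the prior can multiply it by a factor of order $\log(1/h)$. We have not determined the lower limit corresponding to (13) for a general $w$. Nor have we treated priors outside (2), such as those with atoms or interior zeros.

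## Appendix

*Posterior estimates.* Fix a state and put

$$
D(y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}=\int_x^y\frac{a-x}{a(1-a)}\,da.
$$

Stirling's formula with remainder gives

$$
\beta(y)=e^{-\sigma}\phi(0)\sqrt{nv}\,\frac{e^{-nD(y)}}{y(1-y)},\qquad0\le\sigma\le\frac1{12nv}. \tag{16}
$$

The known tail bound for Beta laws [9] gives

$$
\rho([y,1])\le Be^{-nD(y)}\quad(y\ge x),\qquad\rho([0,y])\le Be^{-nD(y)}\quad(y\le x). \tag{17}
$$

To check it, write a Beta variable as $G/(G+G')$ with independent Gamma variables, and apply Markov's inequality to $\exp\{\frac{y-x}{y(1-y)}((1-y)G-yG')\}$. The two expressions for $D$ also give

$$
D(y)\ge2(y-x)^2,\qquad D(y)\ge\frac{(y-x)^2}{2(v+|y-x|)},\qquad e^{-nD(y)}\le\Big(\frac{ey}{x}\Big)^{nx}(1-y)^{n(1-x)}. \tag{18}
$$

Suppose $\varepsilon=z^{1/4}\le1/e$. By (17) and (18), each of the sets $\{\theta\le\varepsilon x\}$ and $\{1-\theta\le\varepsilon(1-x)\}$ has posterior mass at most $B(e\varepsilon)^{\min(p,q)}$. Outside them, $\beta\le\varepsilon^{-2}\sqrt{n/v}$ by (16). Hence, at every state,

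$$
1-\mathcal C_t(k)\le\psi(z):=\min\big\{1,\ 2B\sqrt z+2B(ez^{1/4})^{\min(p,q)}\big\}. \tag{19}
$$

Also $v\ge\min(p,q)/(2n)$, so $z=O(\sqrt h)$ whenever $n\le h^{-1/2}$.

Any choice $\hat m_t(k)$ of optimum mid-points satisfies

$$
\hat m_{t+1}(k)\le\hat m_t(k)\le\hat m_{t+1}(k+1). \tag{20}
$$

This is the usual monotone likelihood ratio argument [10]. Let $f>0$ be strictly increasing, let $m$ be optimum for $\rho$, and let $m'<m$. Then

$$
\int(1_{I_m}-1_{I_{m'}})f\rho>f\Big(\frac{m+m'}2\Big)\int(1_{I_m}-1_{I_{m'}})\rho\ge0,
$$

so $m'$ is not optimum for $f\rho$.

*Estimates at regular states.* At such states $nv\to\infty$, $nh\to\infty$ and $z^2h/v\to0$. For $y=x+O(h)$, (16) therefore gives

$$
\beta(y)=(1+o(1))\frac zh\,\phi\Big(\frac{z(y-x)}h\Big),\qquad(\log\beta)'(y)=O(z^2/h). \tag{21}
$$

The function

$$
\lambda(m)=\log\frac{\beta(m+h)}{\beta(m-h)}=(nx-1)\log\frac{m+h}{m-h}+(n(1-x)-1)\log\frac{1-m-h}{1-m+h}
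$$

is decreasing on $(h,1-h)$. Expanding and differentiating, we get

$$
\lambda(x)=O(z^2h/v)=o(1),\qquad\lambda'(m)=-(2+o(1))z^2/h\quad\text{for }m=x+O(h). \tag{22}
$$

The corresponding functions $\lambda_0,\lambda_1$ at $(t+1,k)$ and $(t+1,k+1)$ are also decreasing. They equal $\lambda+O(h/v)$ for $m=x+O(h)$.

Put $L=1+\log B$ and $J=[x-Lh/z^2,\,x+Lh/z^2]$. All three functions exceed $\log B$ to the left of $J$ and are below $-\log B$ to its right. The derivative of $\rho(I_m)$ is $\rho(m+h)-\rho(m-h)$ almost everywhere. It follows that *all optimum mid-points of a regular state and of its two successors lie in $J$.* Finally, (21) gives

$$
\rho(m\pm h)\asymp z\phi(z)/h\qquad\text{for }|m-x|\le2Lh/z^2. \tag{23}
$$

*Proof of Lemma 1:* A fixed sample of size $j=\lceil1/(2\alpha h^2)\rceil$ has non-coverage at most $\alpha/2$, by Chebyshev's inequality. Thus $c\,\mathsf E[T]+\alpha\le cj+\alpha/2$, which gives $\mathsf E[T]\le j$ and $c\ge\alpha/(2j)$. This holds under any horizon $N\ge j$, so the finite horizon in [1, Theorem 1] can be chosen large enough not to bind.

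Let $i=\lfloor\gamma h^{-2}\rfloor$. Since $1-\mathcal C_t(S_t)$ is a nonnegative submartingale,

$$
1-\alpha\le\mathsf P(T>i)+\mathsf E[1-\mathcal C_i(S_i)].
$$

At time $i$ we have $z^2\to\gamma/(\theta(1-\theta))$ almost surely as $h\to0$. By (19) and bounded convergence, the last expectation is eventually below $(1-\alpha)/2$ if $\gamma$ is small enough. Hence $\mathsf E[T]\gtrsim h^{-2}$. Comparison with stopping at once gives $c\,\mathsf E[T]\le1$, so $c=O(h^2)$. ∎

*Proof of Lemma 2:* Let $\gamma=\min\{1,1/(16B\kappa_2)\}$ and take $\lceil\gamma^2h^{-2}\rceil$ more samples. They cost at most $2\kappa_2\gamma^2\le\gamma/(8B)$. By (17) and (18), the resulting posterior gives mass at least $1-2Be^{-2B^2}\ge1/2$ to an interval of half-width $Bh/\gamma$. At most $2B/\gamma$ intervals of half-width $h$ cover it, so one of them has mass at least $\gamma/(4B)$.

Continuing therefore costs at most $1-\gamma/(8B)$. Stopping costs at least $1-\psi(z)$, which is larger for small $z$. ∎

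*Proof of Lemma 3:* i) By (17) and (18),

$$
c\le\Delta\le\mathcal C_t(k)\le2B\exp\Big\{-\frac{nh^2}{2(v+h)}\Big\}.
$$

Hence $nh^2/(v+h)\le4\ell+O(1)$. This gives $v\gtrsim1/\ell$, and then $z^2\le5\ell$. Also $z^2\ge4nh^2\ge z_0^2$.

ii) Put $F_1(m)=\int_{I_m}\theta\rho$ and $F_0(m)=\int_{I_m}(1-\theta)\rho$. Then $m_i$ maximizes $F_i$, and

$$
\Delta=F_0(m_0)+F_1(m_1)-\max_m\,(F_0+F_1)(m). \tag{24}
$$

Thus $\Delta\le F_1(m_1)-F_1(m_0)$ and $\Delta\le F_0(m_0)-F_0(m_1)$. Averaging these with weights $1-x$ and $x$ gives

$$
\Delta\le\int(1_{I_{m_1}}-1_{I_{m_0}})(\theta-x)\rho.
$$

Since $m_0,m_1\in J$, the first bound in (8) follows from (23).

Let $d=|m_1-m_0|$. If $s=0$, the second bound follows from $d\le|J|=O(h)$. If $s>0$, put $g(m)=\log(w(m+h)/w(m-h))$. The first-order conditions are $\lambda_i(m_i)+g(m_i)=0$. Subtracting them and using (22), we get

$$
z^2d/h\le O(h/v)+2Hd^s.
$$

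So either $d=O(h^2/(vz^2))=O(1/n)$, or $d^{1-s}\le4Hh/z_0^2$. ∎

*Proof of Lemma 4:* Optimality gives $\rho(I_{m+d})-2\rho(I_m)+\rho(I_{m-d})\le0$. By (21), $\beta$ varies by a factor $1+O(z^2d/h)$ within distance $d$ of either end of $I_m$. Hence

$$
\beta(m+h)\big[u_d(m+h)+O(z^2d/h)\big]\le\beta(m-h)\big[u_d(m-h)+O(z^2d/h)\big].
$$

Take $\xi=e^{-\lambda(m)}$. It is bounded away from zero and infinity by (22), because $m\in J$. ∎

*Proof of Lemma 5:* Reflecting $\theta$ if necessary, assume $m_*\le1/2$. Note that (11) implies $Z^2\le4\ell$.

We first construct a path. Let $k_t$ be the largest $k$ with $\hat m_t(k)\le m_*$, and let $k_t=0$ if there is none. Then $k_0=0$, and $k_{t+1}-k_t\in\{0,1\}$ by (20). Every initial segment of the path $S_t=k_t$ thus has positive probability. Fix $\eta\in(0,1)$. It suffices to show that $(t,k_t)$ is a sampling state whenever $n\le(1-\eta)v_*Z^2/h^2$.

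For $n\le h^{-1/2}$ this follows from Lemma 2. Let $n>h^{-1/2}$. At most $1/h$ intervals $I_m$ are needed to cover $[0,1]$, so an optimum interval has mass at least $h$. By (17) and (18), at every state with this $n$,

$$
|\hat m_t(k)-x|\le h+\sqrt{\log(B/h)/(2n)}\le h^{1/5}.
$$

Since $v_*\ge1/\ell$, it follows that $k_t<t$ and

$$
m:=\hat m_t(k_t)\le m_*<m':=\hat m_t(k_t+1).
$$

Both $(t,k_t)$ and $(t,k_t+1)$ therefore have $x=m_*+O(h^{1/5})$, $v\sim v_*$ and $z\le Z$. If the first has $z\le2z_0$, Lemma 2 applies. Otherwise both are regular, and the hypothesis gives $m'-m>2r$.

Let $\rho$ and $\rho'$ be the posteriors at these two states. Then $\frac\theta{1-\theta}\rho=\mu\rho'$ for a constant $\mu\ge\int\theta\rho\gtrsim v_*$. From $(t,k_t)$, take three more samples. Report $I_{m'}$ if all three are successes, and $I_m$ otherwise. Put $\chi(\theta)=\theta^2(1-\theta)$ and $\bar m=(m+m')/2$. The coverage increases by

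$$
\int(1_{I_{m'}}-1_{I_m})\theta^3\rho=\mu\int(1_{I_{m'}}-1_{I_m})\chi\rho'\ge\mu\int(1_{I_{m'}}-1_{I_m})\big(\chi-\chi(\bar m)\big)\rho',
$$

where the inequality uses $\rho'(I_{m'})\ge\rho'(I_m)$.

On $[m-h,m'+h]$ we have $\chi'(\theta)=\theta(2-3\theta)\gtrsim v_*$. The last integrand is therefore nonnegative. The interval $(m'+h-r,m'+h]$ lies in $I_{m'}\setminus I_m$. On it $\theta-\bar m\ge h$, and $\rho'\gtrsim\phi(Z)/h$ by (23). So the increase in coverage is at least a constant times

$$
v_*\cdot r\cdot v_*h\cdot\phi(Z)/h=v_*^2\,r\,\phi(Z).
$$

By (7) and (11), this exceeds $3c$. ∎

*Proof of Lemma 6:* We first select a scale at which the roughness persists under small shifts. We then choose $h$ so that only one end of the interval sees that roughness.

*Step 1: the scale.* We use the point-picking device familiar from geometric analysis. The hypothesis and $|u_d|\le B$ imply $\sqrt{d_j}=o(v_j)$, so all points used below lie in $(0,1)$. Let

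$$
E=\{(y,\delta):0<\delta\le d_j,\ |y-y_j|\le2(\sqrt{d_j}-\sqrt\delta)\}.
$$

Choose $(y,\delta)\in E$ such that $b=|u_\delta(y)|$ is at least $|u_{d_j}(y_j)|$ and at least half the supremum over $E$. If $d\le\delta/4$ and $|y'-y|\le\sqrt\delta$, then $(y',d)\in E$. Therefore

$$
|u_d(y')|\le2b\qquad\text{for }d\le\delta/4,\ |y'-y|\le\sqrt\delta. \tag{25}
$$

Put $R=b/\sqrt\delta$. Then $v_j\log R\to\infty$.

*Step 2: stability under shifts.* Write $\nabla_df(a)=f(a+d)-2f(a)+f(a-d)$. If $W$ is a primitive of $w$, then $u_d=\nabla_dW/d$. The function $\nabla_\delta W$ is a sum of 16 translates of $\nabla_{\delta/4}W$, and $\nabla_du_\delta=(d/\delta)\nabla_\delta u_d$. So (25) gives, within distance $\sqrt\delta-\delta$ of $y$,

$$
|u_\delta|\le8b,\qquad|\nabla_du_\delta|\le8bd/\delta\quad(d\le\delta/4).
$$

Now iterate $i$ times the classical doubling identity (see [11])

$$
f(a+d)-f(a)=\tfrac12[f(a+2d)-f(a)]-\tfrac12\nabla_df(a+d).
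$$

This gives

$$
|u_\delta(a+d)-u_\delta(a)|\le(16+i)2^{-i}b\qquad\text{for }|d|\le r:=2^{-i-2}\delta,\ |a-y|\le\tfrac12\sqrt\delta. \tag{26}
$$

Fix $i$, independently of $j$, with $(16+i)2^{-i}\le1/(8M)$.

*Step 3: the half-width.* Put $h_0=R^\eta\delta/b=R^{\eta-1}\sqrt\delta$, which is $o(\sqrt\delta)$. The integral of $u_\delta$ over any interval is at most $B\delta$ in absolute value. Its average over an interval of length $2h_0$ is therefore $o(b)$. By continuity, each such interval contains a point $y'$ with $|u_\delta(y')|\le b/(8M)$.

Choose $y'\in[y-4h_0,y-2h_0]$ if $u_\delta(y)>0$, and $y'\in[y+2h_0,y+4h_0]$ otherwise. Set $m_*=(y+y')/2$ and $h=|y-y'|/2$. Then $\delta/b\le h_0\le h\le2h_0$. In both cases, (26) gives

$$
u_\delta(m+h)-\xi u_\delta(m-h)\ge\frac b{2M}\qquad\text{for }|m-m_*|\le r,\ \xi\in[1/M,M].
$$

*Step 4: conclusion.* Take $Z^2=(4-8\eta)\log R$. Then $Z^2\delta/h\le Z^2R^{-\eta}b=o(b)$. By Lemma 4, no regular state with $z\le Z$ has an optimum mid-point within $r$ of $m_*$.

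It remains to check (11). We have $v_*\sim v_j$ and $\ell\ge\log(1/\sqrt\delta)\ge\log(R/B)$, so $v_*\ell\to\infty$. Next, $rZ^2/h=o(b)=o(1)$. Finally,

$$
v_*^2\,r\,\phi(Z)/h^2\gtrsim(\log R)^{-2}R^{2-2\eta}R^{-2+4\eta}\to\infty.
$$

Lemma 5 now gives the claim, with $(\delta_j,b_j,h_j)=(\delta,b,h)$. ∎

*Proof of Theorem 1:* Assume (12) and let $A\ge\max\{1,16K\}$. Consider a regular state with $nh^2\ge A$. Since $[x-\sqrt h,x+\sqrt h]\subset[v/2,1-v/2]$, Lemma 3 applies with $s=1/2$ and $H=e^{2K/v}$. As $1/v\le z^2/A$, we have $H^2\le e^{z^2/4}$. Hence $\Delta\le C'h^2ze^{-z^2/4}$, with $C'$ independent of $A$.

Since $z^2\ge4A$, this is below $c$ when $A$ is large. States with $nh^2\ge A$ that are not regular have $\Delta<c$ by Lemma 3 i). Thus $t_{\rm up}=O(h^{-2})$.

For the converse we need a standard fact of Campanato type [12]:

> If $0<s\le1/2$ and $|u_d(y)|\le Hd^s$ whenever $[y-d,y+d]$ lies in an interval $U$, then $w$ agrees almost everywhere on $U$ with an $s$-Hölder function with constant $H/(2^s-1)$.

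Indeed, the averages of $w$ over an interval $I\subset U$ and over either half of it differ by at most $\frac12H(|I|/2)^s$. Sum over successive halvings and apply Lebesgue's differentiation theorem. This bounds the essential oscillation of $w$ on $I$ by $H|I|^s/(2^s-1)$, which proves the fact.

If (12) fails, then for every $j$ this fact gives $\varepsilon_j\in(0,1/2)$ and $[y_j-d_j,y_j+d_j]\subset[\varepsilon_j,1-\varepsilon_j]$ with

$$
|u_{d_j}(y_j)|>e^{j/\varepsilon_j}\sqrt{d_j}.
$$

Since $v_j\ge\varepsilon_j/2$, Lemma 6 applies and yields $h_j^2t_{\rm up}\ge(4-9\eta)j/2\to\infty$. ∎

*Proof of Theorem 2:* Let $\Lambda$ be the right side of (13), and let $\Lambda'>\Lambda$. Suppose that, along a sequence $h\to0$, there are states with $nh^2\ge\Lambda'\ell$ and $\Delta\ge c$. They are regular, so $v\ge\Lambda'/5$. Passing to a subsequence, we may assume $x\to y\in(0,1)$.

Choose $s\in[0,1/2]$ such that a version of $w$ is $s$-Hölder near $y$ and $2y(1-y)\frac{1-2s}{1-s}<\Lambda'$. By (8),

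$$
\Delta=O\Big(\sqrt\ell\;h^{\frac{\Lambda'}{2v}+\frac1{1-s}}\Big).
$$

The exponent has a limit greater than $\frac{1-2s}{1-s}+\frac1{1-s}=2$, which contradicts $\Delta\ge c$. Hence the upper limit in (13) is at most $\Lambda$.

For the reverse inequality, take $y$ and $s$ with $s(y)<s<1/2$; if there are none, then $\Lambda=0$ and we are done. By the fact in the preceding proof, there are $y_j\to y$ and $d_j\to0$ with $|u_{d_j}(y_j)|>d_j^s$. Apply Lemma 6. Since $b_j\ge\delta_j^s$ and $h_j\ge\delta_j/b_j$,

$$
\log\frac{b_j}{\sqrt{\delta_j}}\ge\frac{1-2s}{2(1-s)}\log\frac{b_j}{\delta_j}\ge\frac{1-2s}{2(1-s)}\log\frac1{h_j}.
$$

The upper limit is thus at least $(4-9\eta)\,y(1-y)\frac{1-2s}{2(1-s)}$. Letting $\eta\downarrow0$ and $s\downarrow s(y)$ proves (13).

For (14), the upper bound follows from (13). Fix a small $\eta>0$. For every small $h$, take

$$
m_*=\tfrac12-h,\qquad d=h^{\frac{1+\eta}{1-s}},\qquad r=\frac d2,\qquad Z^2=2\,\frac{1-2s-2\eta}{1-s}\,\ell.
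$$

If $m=m_*+ad$ with $|a|\le1/2$, then $u_d(m-h)=0$ and

$$
u_d(m+h)=\frac{d^s}{1+s}\big[(1+a)^{1+s}-2\max(a,0)^{1+s}\big]\ge\frac{d^s}5.
$$

Since $Z^2d/h=Z^2h^\eta d^s=o(d^s)$, Lemma 4 excludes these mid-points at regular states with $z\le Z$. Also $r\phi(Z)/h^2\asymp h^{-\eta/(1-s)}\to\infty$, so (11) holds. Lemma 5 gives $h^2t_{\rm up}\ge(1-o(1))Z^2/4$. Let $\eta\downarrow0$. ∎

*Proof of Theorem 3:* With $\zeta=\zeta(\kappa v)$ we have $v\zeta^2=\zeta\phi(\zeta)/\kappa$. The function $\zeta\phi(\zeta)$ increases up to $\zeta=1$ and then decreases. Hence

$$
\tau:=\max_{0<v\le1/4}v\,\zeta(\kappa v)^2=z_*\phi(z_*)/\kappa.
$$

We must show that $h^2t_{\rm up}\to\tau$. Take $z_0^2\le4\tau$.

We first compute the gain at regular states with $z$ bounded and $v$ bounded away from zero. Let $m$ be an optimum mid-point. By (8) and (20), $m_0$ and $m_1$ lie within $O(1/n)$ of $m$. The condition $\lambda(m)+g(m)=0$, the continuity of $w$ and (22) give $m=x+o(h)$.

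Let $y=m+a/n$ with $a$ bounded. By (21), (22) and the assumption on $w$,

$$
\rho(y-h)=(1+o(1))\frac{z\phi(z)}h,\qquad\log\frac{\rho(y+h)}{\rho(y-h)}=-\frac{2ha}v+o(h).
$$

Substituting in $F_1'(y)=(y+h)\rho(y+h)-(y-h)\rho(y-h)$, and in the analogous formula for $F_0'$, gives

$$
F_1'(y)=\frac{2z\phi(z)}{1-x}(1-x-a)+o(1),\qquad F_0'(y)=-\frac{2z\phi(z)}x(x+a)+o(1).
$$

Integrating and maximizing over $a$, we get

$$
n[F_1(m_1)-F_1(m)]=(1-x)z\phi(z)+o(1),\qquad n[F_0(m_0)-F_0(m)]=xz\phi(z)+o(1).
$$

By (24), $n\Delta=z\phi(z)+o(1)$. Equivalently,

$$
\frac\Delta c=\frac{\phi(z)}{\kappa vz}+o(1). \tag{27}
$$

Fix $\eta\in(0,1)$ and consider a state with $nh^2\ge(1+\eta)\tau$. If it is not regular, or if $z$ exceeds a sufficiently large constant, then $\Delta<c$ by Lemma 3. Otherwise $v=nh^2/z^2$ is bounded away from zero, and $z^2\ge(1+\eta)\zeta(\kappa v)^2$. Then (27) gives $\Delta/c\le(1+\eta)^{-1/2}+o(1)<1$. Thus $\limsup h^2t_{\rm up}\le\tau$.

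Now choose $y_*$ such that $v=y_*(1-y_*)$ attains $\tau$. Follow the path $S_t=\lfloor y_*t\rfloor$ while $nh^2\le(1-\eta)\tau$. Its states with $z\le2z_0$ are sampling states. The others have $n>h^{-1/2}$, so $v\to y_*(1-y_*)$, and (27) gives $\Delta/c\ge(1-\eta)^{-1/2}+o(1)>1$. Thus $\liminf h^2t_{\rm up}\ge\tau$. ∎

*Proof of Theorem 4:* Fix $\eta\in(0,1)$. We first show that every state with $n\le(1-\eta)\ell/(2h)$ is a sampling state. By reflection and Lemma 2, we may assume $x\le1/2$ and $z>2z_0$. Then $x=O(nh^2)=O(h\ell)$. Since $nx\ge p$, we also have $x\gtrsim h/\ell$ and $n\gtrsim1/(h\ell)$.

Put $y=h\ell^3$. By (18), $nD(y)\gtrsim\ell^2$, so $\rho([y,1])=o(h)$. Take $j=\lceil\ell^5/h\rceil$ more samples and center the interval at their mean. For $\theta\le y$, Bernstein's inequality bounds the error probability by $2\exp\{-jh^2/(2(y+h))\}=o(h)$. Continuing therefore costs $O(h\ell^5)$.

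Next we bound the cost of stopping. The set $U=[x/\ell,y]$ has $\rho(U)\to1$, by (17) and (18). For $\theta\in U$,

$$
\frac{\rho(\theta+2h)}{\rho(\theta)}\ge\frac1B\,\frac\theta{\theta+2h}\Big(1-\frac{2h}{1-y}\Big)^n\ge h^{1-\eta+o(1)}.
$$

If $\rho(I_m)\ge1/2$, then $\rho(I_m\cap U)\ge1/3$. The translate of $I_m\cap U$ by $2h$ meets $I_m$ in at most one point. Hence $\mathcal C_t(k)\ge h^{1-\eta+o(1)}$, which exceeds the cost of continuing. This proves the lower bound.

For the upper bound, we show that every state $(t,0)$ with $n\ge(1+\eta)\ell/(2h)$ is a stopping state. Here $nx=p$ and $x=o(h)$. By (17) and (18), $\rho([y,1])=O((ny)^pe^{-ny})$ for $y\ge x$. In particular,

$$
\rho([2h,1])=o(h),\qquad\rho([4h,1])=o(h^2).
$$

We use backward induction, starting from a time at which all states are stopping states. Suppose $(t+1,0)$ is a stopping state, and let $V$ be the complement of an optimum interval there. Continuing from $(t,0)$ costs at least $c+\int_V(1-\theta)\rho$, while stopping costs at most $\int_V\rho$. It is thus enough to show that $\int_V\theta\rho<c$.

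Comparison with the interval $[0,2h]$ gives $\int_V(1-\theta)\rho\le\rho([2h,1])$. Since $\theta\le8h(1-\theta)$ on $[0,4h]$,

$$
\int_V\theta\rho\le\rho([4h,1])+8h\,\rho([2h,1])=o(h^2)<c.
$$

On the path with no successes, the rule therefore stops by time $\lceil(1+\eta)\ell/(2h)\rceil$. Finally, $\log(h/c)=\ell+O(1)$ by (7). ∎
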